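\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\begin{frontmatter}

\title{Quantum Memories and Incompressibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long the output of a source with a $k$-dimensional quantum memory must be before its entropy is a reasonable complexity metric. Let $n$ be the alphabet size and $m$ the length. We allow an additive error of $o(m \log n)$ and locate thresholds to within a factor of $(nk^2)^\epsilon$. For any fixed $c \geq 1$, one universal code stores the output of every such source in $c$ times its von Neumann entropy, in expectation, once $m$ surpasses $(nk^2)^{\max(1,2/c)}$. Below that length no code does. When the output is measured, the threshold for $c = 1$ drops to its square root: the minimum self-information of a string bounds its Kolmogorov complexity once $m$ surpasses $nk^2$, and fails to do so for almost all shorter strings. We take $n$ to be a power of 2. Our codes are computable, but we do not claim they are efficient.
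\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{introduction}

The Kolmogorov complexity $K(S)$ of a string $S$ is the length of the shortest self-delimiting program that prints it~\cite{LV97}. It cannot be computed, so one usually fits a probabilistic model to $S$ and reports the self-information of $S$ under that model. This is misleading when the models are rich enough to memorize $S$. Gagie~\cite{Gag06} found where that happens for the $\ell$th-order empirical entropy $H_\ell$ of strings of length $m$ over an alphabet of size $n$. For fixed $c \geq 1$ and $\ell \geq 1$, he showed that $(c H_\ell(S) + o(\log n))m$ bounds $K(S)$ for all strings when $m$ is somewhat larger than $n^{\ell + 1/c}$, and for almost none when $m$ is somewhat smaller. We ask the same question about sources that may keep any quantum state in a memory of bounded size.

A \emph{$k$-dimensional process} $Q$ consists of an initial density matrix on a memory $\C^k$ and a channel (a completely positive, trace-preserving map) from $\C^k$ to $\C^n \otimes \C^k$. Each application of the channel emits one character and updates the memory. We write $Q_m$ for the joint state of the first $m$ characters. Such states are called finitely correlated~\cite{FNW92}. Measuring the characters gives a hidden quantum Markov model~\cite{MBW11}, which emits $S \in \{1, \ldots, n\}^m$ with probability $\langle S | Q_m | S \rangle$. The corresponding empirical entropy is
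\[H^{(k)}(S) = \frac{1}{m} \min_Q \log \frac{1}{\langle S | Q_m | S \rangle}\ ,\]
where $Q$ ranges over $k$-dimensional processes and $\log$ means $\log_2$. For example, $H^{(1)} = H_0$, and $H^{(n^\ell)} \leq H_\ell$ because the memory can hold the next $\ell$ characters.

If we do not measure the characters, then we must store a quantum state $\rho$ on $(\C^n)^{\otimes m}$. Its von Neumann entropy is $H(\rho) = -\Tr \rho \log \rho$. Density matrices $\omega$ correspond to variable-length quantum codes, with expected length $-\Tr \rho \log \omega$ up to rounding~\cite{SW01}. Following G\'acs~\cite{Gac01}, we define
\[K(\rho) = -\Tr \rho \log \mu\ , \qquad \mu = \sum_\omega 2^{-K(\omega)} \omega\ ,\]
where the sum is over density matrices on $(\C^n)^{\otimes m}$ whose entries have rational real and imaginary parts. We need only two properties. Since the logarithm is operator monotone, $K(\rho) \leq K(\omega) - \Tr \rho \log \omega$ for each such $\omega$. Since $\Tr \mu \leq 1$, a randomly chosen $\rho$ has $\E K(\rho) \geq H(\E \rho)$. The second property also holds for the expected length of any fixed code, so our lower bounds apply to all codes. We refer to~\cite{Wat18} for standard facts about channels and entropy.

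Universal quantum compression began with Jozsa and the Horodeckis~\cite{JHHH98}. They treated memoryless sources by bounding the dimension of the span of the typical subspaces over all bases. For fixed $n$, Hayashi~\cite{Hay10} showed that the optimal redundancy for these sources is about $\frac{n^2 - 1}{2} \log m$. Kaltchenko and Yang~\cite{KY03} proved asymptotic universality for ergodic sources. For classical hidden Markov models, Han, Jiang and Wu~\cite{HJW24} give redundancy bounds that grow quadratically with the number of states. Recent work on measured quantum models studies how far they can reduce the memory of a classical model~\cite{SE26}, and shows that quantum automata cannot beat deterministic ones at predicting infinite sequences~\cite{CFBM26}. To our knowledge, the threshold length for a large quantum memory has not been determined. Counting parameters suggests $n^2 k^4$ for unmeasured output and $nk^4$ for measured output.

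In this paper $k \geq 1$ and $n \geq 2$ are functions of $m$, possibly constant, and $n$ is a power of 2. Limits are taken as $m$ grows. In Section~\ref{upper_bounds} we prove that, for fixed $c \geq 1$ and $\epsilon > 0$, if $m \geq (nk^2)^{\max(1,2/c) + \epsilon}$ then every $k$-dimensional process satisfies
\[K(Q_m) \leq c H(Q_m) + o(m \log n)\ .\]
We also prove that if $m \geq nk^2$ then every string satisfies
\[K(S) \leq m H^{(k)}(S) + O \left( m^{2/3} (nk^2)^{1/3} \log m \right)\ .\]
In Section~\ref{lower_bounds} we prove that the exponents of both thresholds, $\max(1,2/c)$ and $1$, are optimal. We also show that the last error term cannot be lowered to its classical value $O(nk^2 \log m)$: for almost all binary strings with $k^2 \leq m \leq k^6$, it is at least $k \sqrt{m}$ up to logarithmic factors. The special case $k = c = 1$ of the two thresholds is essentially known (see~\cite{JHHH98,CHW07} for the quantum one).

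These results give a threshold phenomenon of a different shape from Gagie's. Suppose $m = (nk^2)^\beta$. The infimum of the coefficients $c$ for which $c H(Q_m) + o(m \log n)$ always bounds $K(Q_m)$ is $1$ for $\beta \geq 2$, is $2/\beta$ for $1 < \beta < 2$, and is infinite for $\beta < 1$. Thus raising $c$ helps until $c = 2$ and no further. Gagie's method is to store the $n^{1/c}$ largest probabilities of a distribution. Storing as many eigenvectors takes about $n^{1 + 1/c}$ bits, which is too many for every $c > 1$, even when $k = 1$. Our quantum code therefore stores no model at all.

\section{Upper bounds}
\label{upper_bounds}

We first write a block of output as a multilinear function of a few unknown matrices. Divide $bT$ steps into $T$ \emph{layers} of $b$ steps each, and let $d = n^b k^2$.

\begin{lem}
\label{layers}
There is a non-zero 0--1 matrix $\Gamma$, computable from $n$, $k$, $b$ and $T$, such that for every $k$-dimensional process $Q$ there are positive semidefinite $d \times d$ matrices $J_1, \ldots, J_T$ with
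\[Q_{bT} = F(J_1, \ldots, J_T)\ , \quad \mbox{where } F(Y_1, \ldots, Y_T) = \Gamma (Y_1 \otimes \cdots \otimes Y_T) \Gamma^*\ .\]
\end{lem}

\begin{pf}
Let the first layer begin by replacing the memory with the initial state of $Q$, and let the last end by resetting the memory to a basis vector $|0\rangle$. Each layer is a channel. Each of its Kraus operators $A$ is a list of $k \times k$ matrices $A^a$, one for each string $a$ of length $b$, and so is a vector in $\C^d$. Let $J_t$ be the sum of the outer products of these vectors for layer $t$, and let
\[\Gamma (A_1 \otimes \cdots \otimes A_T) = \sum_{a_1, \ldots, a_T} \langle 0 | A_T^{a_T} \cdots A_1^{a_1} | 0 \rangle\, |a_1 \cdots a_T\rangle\ .\]
Then $F(J_1, \ldots, J_T)$ is the Kraus expansion of $Q_{bT}$.
\qed
\end{pf}

Fix such a state $\rho = F(J_1, \ldots, J_T)$. It acts on a space of dimension $2^L$, where $L = bT \log n$. For each $t$, let $x_{t,1}, x_{t,2}, \ldots$ be circular complex Gaussian vectors with covariance $J_t$, all independent, and let $W_{t,r} = \frac{1}{r} \sum_{j \leq r} x_{t,j} x_{t,j}^*$. Suppose $B \succeq 0$ and $\Tr B J_t > 0$. Diagonalizing $J_t^{1/2} B J_t^{1/2}$ shows that $\Tr B W_{t,r} / \Tr B J_t$ is a convex combination of variables, each of which is the mean of $r$ independent standard exponentials. The expected natural logarithm of such a mean is at least $-1/r$. Therefore
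\begin{align}
\E\, (x_{t,1}^* B x_{t,1})^2 & \leq 2 (\Tr B J_t)^2\ , \label{second} \\
\E \ln \Tr B W_{t,r} & \geq \ln \Tr B J_t - 1/r\ . \label{logarithm}
\end{align}
Of course,~(\ref{second}) also holds when $\Tr B J_t = 0$.

Let $U_{t,\ell}$ be the span of $x_{t,1}, \ldots, x_{t,2^\ell}$. For $0 \leq s < L$, define
\begin{equation}
\label{cross}
V_s = \sum_{\ell_1 + \cdots + \ell_T = s} \Gamma (U_{1,\ell_1} \otimes \cdots \otimes U_{T,\ell_T})\ ,
\end{equation}
where the $\ell_t$ are non-negative integers, and let $V_L$ be the whole space. These subspaces are nested. Let $P_s$ be the projector onto $V_s$, let $P_s^\perp = I - P_s$ and let $\Lambda = \sum_{s < L} P_s^\perp$. Thus $\Lambda$ has eigenvalue $s$ on the part of $V_s$ orthogonal to $V_{s-1}$.

It is well known that the span of a few randomly sampled columns captures the top singular directions of a matrix~\cite{FKV04}. We need a sample in which the layers share one budget, as they do in~(\ref{cross}). To analyze it we borrow Smolyak's sparse-grid formula~\cite{Smo63}, as used in multi-index Monte Carlo~\cite{HNT16}. The resulting estimate of $\rho$ need not be positive semidefinite, but we use only its range.

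\begin{lem}
\label{capture}
For some choice of the vectors $x_{t,j}$, we have $\Tr \rho \Lambda \leq H(\rho) + O(T \log (2L))$.
\end{lem}

\begin{pf}
Let $\Delta_{t,0} = W_{t,1}$ and, for $\ell \geq 1$, let $\Delta_{t,\ell} = W_{t,2^\ell} - W_{t,2^{\ell - 1}}$. The latter is the average of $2^\ell$ independent terms $\pm (x_{t,j} x_{t,j}^* - J_t)$ with mean zero. So, for any linear map $G$ on matrices and any $\ell \geq 0$,
\[\E \| G(\Delta_{t,\ell}) \|_2^2 \leq 2^{-\ell}\, \E \| G(x_{t,1} x_{t,1}^*) \|_2^2\ ,\]
where $\| \cdot \|_2$ is the Frobenius norm. For $\vec{\ell} = (\ell_1, \ldots, \ell_T)$, let $|\vec{\ell}| = \sum_t \ell_t$ and $F_{\vec{\ell}} = F(\Delta_{1,\ell_1}, \ldots, \Delta_{T,\ell_T})$. We apply the inequality above to one layer at a time, and then do the same with~(\ref{second}), to obtain
\[\E \| F_{\vec{\ell}} \|_2^2
\leq 2^{-|\vec{\ell}|}\, \E \| \Gamma (x_{1,1} \otimes \cdots \otimes x_{T,1}) \|^4
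\leq 2^{T - |\vec{\ell}|} (\Tr \rho)^2
= 2^{T - |\vec{\ell}|}\ .\]
Hence $\sum_{\vec{\ell}} F_{\vec{\ell}}$ converges absolutely, almost surely. Its partial sum over $\{0, \ldots, u\}^T$ is $F(W_{1,2^u}, \ldots, W_{T,2^u})$, so its value is $\rho$ by the law of large numbers.

If $|\vec{\ell}| \leq s$, then the range of $F_{\vec{\ell}}$ lies in $V_s$. Any other $\vec{\ell}$ is the sum of a vector of weight $s$, for which there are at most $(s + 1)^T$ choices, and a non-negative vector. Thus, for $s < L$,
\begin{align*}
\E \| P_s^\perp \rho P_s^\perp \|_2
& \leq \sum_{|\vec{\ell}| > s} 2^{(T - |\vec{\ell}|)/2} \\
& \leq \left( \frac{\sqrt{2}\,(s + 1)}{1 - 2^{-1/2}} \right)^T 2^{-s/2}
\leq (5L)^T 2^{-s/2}\ .
\end{align*}

Let $a = 2T \log (5L) + 2 \log L$, and let $\rho_s$ be the part of the spectral decomposition of $\rho$ with eigenvalues at least $2^{a - s}$. The matrix $P_s^\perp \rho_s P_s^\perp$ has rank at most $2^{s - a}$ and lies between $0$ and $P_s^\perp \rho P_s^\perp$. By the Cauchy--Schwarz inequality,
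\[\E \Tr P_s^\perp \rho_s \leq 2^{(s - a)/2} (5L)^T 2^{-s/2} = 1/L\ .\]
An eigenvalue $p$ is missing from $\rho_s$ for at most $\log (1/p) + a + 1$ values of $s$, so $\sum_s \Tr (\rho - \rho_s) \leq H(\rho) + a + 1$. Summing over $s < L$ gives $\E \Tr \rho \Lambda \leq H(\rho) + a + 2$.
\qed
\end{pf}

We cannot afford to store the subspaces $U_{t,\ell}$. Instead, as in~\cite{JHHH98}, we take the span over all their possible values. The next lemma shows that, given enough blocks, an unknown subspace of dimension $r$ costs about as much as a known one of dimension $r^c$.

\begin{lem}
\label{span}
Suppose $1 \leq c \leq 2$ and $M \geq d^{2/c} (1 + \log d)$. Fix non-negative integers $\ell_1, \ldots, \ell_{M'}$ with $M' \leq M$. As $U_0, U_1, \ldots$ range over subspaces of $\C^d$ with $\dim U_\ell \leq 2^\ell$, the spaces $U_{\ell_1} \otimes \cdots \otimes U_{\ell_{M'}}$ together span a space of dimension at most $(2e)^M 2^{c (\ell_1 + \cdots + \ell_{M'})}$.
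\end{lem}

\begin{pf}
The span is a tensor product with one factor for each value $\ell$. Suppose $\ell$ occurs $h$ times, and let $r = 2^\ell$. If $r > d^{1/c}$, then this factor has dimension at most $d^h \leq r^{ch}$.

Otherwise, write $U_\ell$ as the column space of a $d \times r$ matrix $A$. The entries of $A^{\otimes h}$ are monomials of degree $h$ in $dr$ variables, so the matrices $A^{\otimes h}$ span a space of dimension at most $\binom{dr + h - 1}{h}$. Each has $r^h$ columns, so the factor has dimension at most $r^h \binom{dr + h - 1}{h}$. Let $y = d^{2/c}$ and $z = y / (y + dr)$. The binomial series gives
\[\binom{dr + h - 1}{h} \leq z^{-h} (1 - z)^{-dr} \leq (1 + dr/y)^h e^y\ .\]
Since $r^{2 - c} \leq d^{(2 - c)/c} = y/d$, we have $r (1 + dr/y) \leq 2 r^c$. The factor therefore has dimension at most $(2 r^c)^h e^y$. At most $1 + \log d$ values of $\ell$ fall in this case, so the terms $e^y$ contribute at most $e^M$ in all.
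\qed
\end{pf}

\begin{thm}
\label{comp_states}
Fix $c \geq 1$ and $\epsilon > 0$. If $m \geq (nk^2)^{\max(1,2/c) + \epsilon}$, then every $k$-dimensional process $Q$ satisfies
\[K(Q_m) \leq c H(Q_m) + O \left( m \log n\, \frac{\log \log m}{\sqrt{\log m}} \right)\ .\]
The same bound holds for the expected length of a code computable from $m$, $n$ and $k$ alone.
\end{thm}

\begin{pf}
We may assume $c \leq 2$ and $m$ is large. Let $b = \lceil \sqrt{\log m} / \log n \rceil$, $T = \lceil \log m \rceil$ and $M = \lfloor m / (bT) \rfloor$. Then $d \leq nk^2 2^{\sqrt{\log m}}$ and $L \in O(\log^2 m)$. The hypothesis gives $d^{2/c} \leq m^{1 - \Omega(1)}$, so Lemma~\ref{span} applies. Divide the output into $M$ blocks of $bT$ characters and a shorter remainder.

We first define the code. For $\vec{s} \in \{0, \ldots, L\}^M$, let $R_{\vec{s}}$ be the projector onto the span of $V_{s_1} \otimes \cdots \otimes V_{s_M}$ over all choices of the vectors $x_{t,j} \in \C^d$. To bound its rank, choose one summand of~(\ref{cross}) for each block with $s_i < L$; there are at most $L^{TM}$ ways to do so. For each way, apply Lemma~\ref{span} to each of the $T$ layers. Applying $\Gamma$ cannot increase the dimension, and each block with $s_i = L$ contributes a factor of $2^L$. Hence
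\[1 \leq \operatorname{rank} R_{\vec{s}} \leq (2eL)^{TM} 2^{c |\vec{s}|}\ .\]
Our code uses the density matrix
\[\omega = \frac{1}{(L + 1)^M} \sum_{\vec{s}} \frac{R_{\vec{s}}}{\operatorname{rank} R_{\vec{s}}}\]
on the blocks and the maximally mixed state on the remainder. The range of $R_{\vec{s}}$ is spanned by the values of finitely many vector-valued polynomials with integer coefficients, and thus by their coefficient vectors. So $\omega$ is rational and computable from $m$, $n$ and $k$, and the code has complexity $O(\log m)$.

Now fix $Q$. Let $\rho^{(i)}$ be the state of the $i$th block and let $\rho = \frac{1}{M} \sum_i \rho^{(i)}$. The channel of $Q$ emits $\rho$ when started from the average of the memory states at the beginnings of the blocks. Thus Lemmas~\ref{layers} and~\ref{capture} apply to $\rho$; let $\Lambda$ be the resulting matrix. Since $2^{-c \Lambda} \preceq \sum_{s \leq L} 2^{-cs} P_s$ and $P_{s_1} \otimes \cdots \otimes P_{s_M} \preceq R_{\vec{s}}$,
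\[(2^{-c \Lambda})^{\otimes M} \preceq \sum_{\vec{s}} 2^{-c |\vec{s}|} R_{\vec{s}} \preceq (L + 1)^M (2eL)^{TM} \omega\ .\]
The logarithm is operator monotone, and the logarithm of the left side is a sum of terms each acting on one block. So, however the blocks are entangled, the expected length of the code is at most
\[c M \Tr \rho \Lambda + O(TM \log L) + L \leq c M H(\rho) + O(TM \log L)\ .\]

It remains to compare $M H(\rho)$ with $H(Q_m)$. Each block is obtained by applying the same channel to the memory. By data processing, its mutual information with all the earlier blocks is at most $2 \log k$. Likewise $H(\rho) - \frac{1}{M} \sum_i H(\rho^{(i)})$, which is the mutual information between a random index $i$ and the $i$th block, is at most $\log k$. Including the remainder changes the entropy of the output by at most $L$. Therefore
\[M H(\rho) \leq H(Q_m) + 3M \log k + L\ .\]
Since $\log k \leq T$, the total error is $O(TM \log L) = O(m \log \log m / b)$.
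\qed
\end{pf}

We now turn to individual strings. Shtarkov~\cite{Sht87} observed that the cost of competing with a class of distributions on every string is governed by the sum of their pointwise maxima. The following bound on that sum is the usual barycentric-spanner argument (see, e.g.,~\cite{AK08}).

\begin{lem}
\label{spanner}
If a set $\mathcal{P}$ of probability distributions on a finite set spans a real vector space of dimension $N$, then $\sum_S \sup_{p \in \mathcal{P}} p(S) \leq N$.
\end{lem}

\begin{pf}
Choose $p_1, \ldots, p_N$ in the closure of $\mathcal{P}$ to maximize the absolute value of their determinant, in any fixed coordinates for the span. By Cramer's rule, every $p \in \mathcal{P}$ is a combination of them with coefficients in $[-1, 1]$. Thus $p \leq p_1 + \cdots + p_N$ pointwise.
\qed
\end{pf}

Let $Z = \sum_S 2^{-m H^{(k)}(S)}$. Each summand is the maximum of a polynomial over a compact semialgebraic set, so it can be computed to any precision. When $n, k \leq m$, Shannon coding therefore gives
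\begin{equation}
\label{shtarkov}
K(S) \leq m H^{(k)}(S) + \log Z + O(\log m)\ .
\end{equation}
The probability of $S$ is a polynomial of degree $m + 1$ in $O(nk^4)$ real parameters, so Lemma~\ref{spanner} gives $\log Z \in O(nk^4 \log m)$. For a classical memory with $k$ states it gives $O(nk^2 \log m)$. We reach the classical threshold by replacing each step with a few Gaussian combinations of its Kraus operators. Barvinok~\cite{Bar14} used such rounding for a single positive semidefinite matrix. Lancien and Winter~\cite{LW24} sampled Kraus operators to approximate a channel on all inputs, which takes many more samples.

\begin{thm}
\label{comp_strings}
If $m \geq nk^2$, then every $S \in \{1, \ldots, n\}^m$ satisfies
\[K(S) \leq m H^{(k)}(S) + O \left( m^{2/3} (nk^2)^{1/3} \log m \right)\ .\]
In particular, if $nk^2 \log^3 m \in o(m)$, then $K(S) \leq (H^{(k)}(S) + o(1))m$.
\end{thm}

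\begin{pf}
Take $b = 1$, so $d = nk^2$. Let $T = \lceil (m/d)^{1/3} \rceil$ and $M = \lfloor m/T \rfloor$. Divide $S$ into blocks $z_1, \ldots, z_M$ of length $T$ and a remainder. Given vectors $x_{t,j} \in \C^d$ for $1 \leq t, j \leq T$, let $\hat{\rho} = F(W_{1,T}, \ldots, W_{T,T})$. If $\hat{\rho} \neq 0$, then
\[p_x(S) = n^{-(m - MT)} \prod_{i = 1}^M \frac{\langle z_i | \hat{\rho} | z_i \rangle}{\Tr \hat{\rho}}\]
is a probability distribution on strings. It is a scalar multiple of a vector of polynomials of degree at most $2m$ in $2 T^2 d$ real variables. By Lemma~\ref{spanner},
\[\sum_S \sup_x p_x(S) \leq (2m + 1)^{2 T^2 d}\ .\]

Fix $S$ and a process $Q$ attaining $H^{(k)}(S)$. Let $\rho$ be the state its channel emits in $T$ steps from the maximally mixed memory $I/k$. Conditioned on any prefix of $S$, the state of the memory is at most $I$. Thus
\[0 < 2^{-m H^{(k)}(S)} \leq \prod_{i = 1}^M k \langle z_i | \rho | z_i \rangle\ .\]
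Write $\rho = F(J_1, \ldots, J_T)$ and choose the $x_{t,j}$ to be Gaussian as before. With the other arguments positive semidefinite and fixed, $\langle z_i | F | z_i \rangle$ is a function of the form $\Tr B Y_t$ with $B \succeq 0$. We replace $J_t$ by $W_{t,T}$ for one $t$ at a time and apply~(\ref{logarithm}), which gives
\[\E \ln \langle z_i | \hat{\rho} | z_i \rangle \geq \ln \langle z_i | \rho | z_i \rangle - 1\ .\]
Also $\E \ln \Tr \hat{\rho} \leq \ln \E \Tr \hat{\rho} = 0$. So some $x$ has $p_x(S) \geq n^{-T} (ek)^{-M} 2^{-m H^{(k)}(S)}$. Summing over $S$,
\[\log Z \leq T \log n + M \log (ek) + 2 T^2 d \log (2m + 1) \in O(m^{2/3} d^{1/3} \log m)\ ,\]
and the theorem follows from~(\ref{shtarkov}).
\qed
\end{pf}

\section{Lower bounds}
\label{lower_bounds}

A memory of dimension $k$ lets a process imitate a memoryless source over an alphabet of size nearly $nk^2$. Regard each character as $\nu = \log n$ qubits, and let $\kappa$ be the largest integer with $(2 \kappa + 1) 2^\kappa \leq k$. A \emph{frame} consists of $f = 2 \lceil \kappa / \nu \rceil + 1$ characters. Its \emph{core} consists of its middle $2 \kappa + \nu$ qubits and has dimension $D = n 4^\kappa$. Notice that
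\begin{equation}
\label{frame_size}
f \log n \leq 3 \log D \quad \mbox{and} \quad \log D = (1 - o(1)) \log (nk^2)\ ,
\end{equation}
the latter as $nk^2$ grows.

\begin{lem}
\label{frames}
Let $\tau$ be a state on $\C^D$ and $\sigma$ a state on one qubit. Some $k$-dimensional process emits independent frames in which the core has state $\tau$ and each other qubit independently has state $\sigma$.
\end{lem}

\begin{pf}
The memory holds $\kappa$ qubits and a counter modulo $f \leq 2 \kappa + 1$. If a register purifies a system $A$, then any joint state of $A$ and another system $B$ with the right marginal on $A$ can be produced by a channel from that register to $B$. Before the middle character, at most $\kappa$ core qubits have been emitted, so the memory can keep a purification of them at every step. The middle step produces the rest of the core, emits the middle character and keeps the last $\kappa$ core qubits in memory. The remaining steps emit those qubits.
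\qed
\end{pf}

\begin{thm}
\label{incomp_strings}
Fix $\epsilon$ with $0 < \epsilon \leq 1/2$, and let $S$ be uniformly distributed over $\{1, \ldots, n\}^m$. If $m \leq (nk^2)^{1 - \epsilon}$, then $K(S) > \left( H^{(k)}(S) + \frac{\epsilon}{4} \log n \right) m$ with probability $1 - o(1)$.
\end{thm}

\begin{pf}
Replacing $k$ by $\min(k, m)$ preserves the hypothesis and can only increase $H^{(k)}$, so we may assume $f \in O(\log m)$. Pad $S$ to $M = \lceil m/f \rceil$ frames. Apply Lemma~\ref{frames} with $\sigma$ maximally mixed and $\tau$ the empirical distribution of the $M$ cores. Each core then has probability at least $1/M$, so
\[m H^{(k)}(S) \leq M f \log n - M \log (D/M)\ .\]
By~(\ref{frame_size}), $\log (D/M) \geq (\epsilon - o(1)) \log D$ and $M \log D \geq \frac{1}{3} m \log n$. Thus $H^{(k)}(S) \leq (1 - \epsilon/3 + o(1)) \log n$ for every $S$. On the other hand, counting programs shows $K(S) \geq m \log n - \sqrt{m}$ with probability $1 - o(1)$.
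\qed
\end{pf}

For unmeasured output we use a quantum birthday paradox. A random state of rank $r$ is hard to tell from the maximally mixed state with fewer than about $r$ copies, and as many as $r^2$ copies still have nearly maximal entropy on average. The second scale is the one Childs, Harrow and Wocjan~\cite{CHW07} found in their study of weak Schur sampling. We give a direct proof of the bound we need.

\begin{lem}
\label{birthday}
Let $r \leq D$, let $\psi$ be a uniformly random unit vector in $\C^D \otimes \C^r$, and let $\tau$ be its marginal on $\C^D$. Then
\[H(\E\, \tau^{\otimes M}) \geq M \log \frac{D}{1 + 2M/r^2}\ .\]
\end{lem}

\begin{pf}
Let permutations act by permuting the $M$ tensor factors, and let $X_i$ be the sum of the transpositions $(j\ i)$ with $j < i$. The matrix $\E (\psi \psi^*)^{\otimes M}$ is the normalized projector onto the symmetric subspace. Tracing out the copies of $\C^r$ and using Jucys's identity~\cite{Juc74} gives
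\[\bar{\tau} = \E\, \tau^{\otimes M}
= \frac{\sum_\pi r^{\mathrm{cycles}(\pi)} \pi}{Dr (Dr + 1) \cdots (Dr + M - 1)}
= \prod_{i = 1}^M \frac{r + X_i}{Dr + i - 1}\ .\]
The $X_i$ are commuting Hermitian matrices. Their joint eigenvalues are the contents (column minus row) of the boxes of standard Young tableaux~\cite{Juc74}. A tableau with a content less than $-r$ also has one equal to $-r$, so each $r + X_i$ is positive definite on the support of $\bar{\tau}$. The case $M = 2$ of the formula gives $\E \Tr \tau^2 = (D + r)/(Dr + 1) \leq 2/r$. Hence $\Tr \bar{\tau} X_i = (i - 1)\, \E \Tr \tau^2 \leq 2M/r$ and, by Jensen's inequality,
\[H(\bar{\tau}) \geq M \log (Dr) - \sum_{i = 1}^M \Tr \bar{\tau} \log (r + X_i) \geq M \log \frac{Dr}{r + 2M/r}\ .\]
\qed
\end{pf}

\begin{thm}
\label{incomp_states}
Fix $c \geq 1$ and $\epsilon$ with $0 < \epsilon \leq 1/2$. If $m \leq (nk^2)^{\max(1,2/c) - \epsilon}$ and $m$ is sufficiently large, then some $k$-dimensional process $Q$ has
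\[K(Q_m) > c H(Q_m) + \frac{\epsilon}{7}\, m \log n\ .\]
The same holds with the expected length of any fixed code in place of $K$.
\end{thm}

\begin{pf}
As before, assume $k \leq m$ and let $M = \lceil m/f \rceil$. Let $r = \lceil \sqrt{M} \rceil$ if $c \leq 2$, and $r = 1$ otherwise. By~(\ref{frame_size}), $r \leq D$ for large $m$. Choose $\tau$ as in Lemma~\ref{birthday} and apply Lemma~\ref{frames} with $\sigma$ a fixed pure state. Truncating the last frame changes entropies by at most $f \log n \in o(m \log n)$. Since $H(\tau) \leq \log r$ and $\E K(Q_m) \geq H(\E Q_m)$,
\[\E \left[ K(Q_m) - c H(Q_m) \right] \geq M \log \frac{D}{(1 + 2M/r^2)\, r^c} - o(m \log n)\ .\]
The denominator is $O(M^{c/2})$ if $c \leq 2$, and $O(M)$ otherwise. In both cases it is at most $D^{1 - \epsilon/2 + o(1)}$. By~(\ref{frame_size}), the expectation is at least $(\epsilon/6 - o(1))\, m \log n$.
\qed
\end{pf}

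The process in the proof of Theorem~\ref{incomp_strings} can be implemented with a classical memory, so for strings a quantum memory does not move the threshold. It does change what happens beyond the threshold. A classical memory with $k$ states underestimates the complexity of a binary string by $O(k^2 \log m)$ bits. A quantum memory can do so by much more.

\begin{thm}
\label{overfit}
Let $n = 2$, suppose $k$ tends to infinity and $m \geq k^2$, and let $S$ be a uniformly random string of length $m$. With probability $1 - o(1)$,
\[K(S) - m H^{(k)}(S) \in \Omega \left( \frac{\min (k \sqrt{m},\, k^4)}{\log^{10} k} \right)\ .\]
\end{thm}

\begin{pf}
A Boolean polynomial $g$ of degree at most 2 in $j$ variables has $p = 1 + j + \binom{j}{2}$ coefficients. Let $q = 2^j$ and let $\psi_g \in \mathbb{R}^q$ have entries $(-1)^{g(u)} / \sqrt{q}$. For random $g$ these signs are uniform and 4-wise independent. Choose the largest $j$ with $(2p + j) q \leq k$, so $q \in \Theta(k / \log^2 k)$. Here a frame consists of $2p + j$ bits, and $S$ has $M = \lfloor m / (2p + j) \rfloor \geq q^2$ complete frames.

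Our process has a counter and $j$ qubits, which start each frame in the uniform superposition. It emits $p$ random bits, the coefficients of a polynomial $g$, and applies the corresponding sign changes as it goes, leaving $\psi_g$ in memory. It then applies a channel $\Phi$, to be chosen below. Next it emits a second polynomial $h$ in the same way, applies the Hadamard transform, and measures and emits its qubits. Call the result $w$, and let $\psi = \psi_g$ and $\phi = \psi_{h + \langle w, \cdot \rangle}$. The frame has probability $2^{-2p} \phi^* \Phi(\psi \psi^*) \phi$.

The frames of $S$ give independent random vectors $\psi_1, \phi_1, \ldots, \psi_M, \phi_M$, each distributed as $\psi_g$. Let $A_i = \psi_i \psi_i^* - I/q$ and $B_i = \phi_i \phi_i^* - I/q$, and let
\[\Phi(X) = \frac{1}{q} \Big( (\Tr X) I + \eta \sum_i (\Tr A_i X) B_i \Big)\ , \qquad \eta = \frac{\min (q / \sqrt{M},\, q^4 / M)}{\ln^2 q}\ .\]
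This map preserves trace, and its Choi matrix is $(I + \eta Y)/q$, where $Y = \sum_i A_i \otimes B_i$. The summands of $Y$ are independent, with mean zero, norm at most 1 and expected square at most $I / q^2$. The matrix Bernstein inequality~\cite{Tro12} gives
\[\Pr [\| Y \| \geq t] \leq 2 q^2 \exp \left( \frac{-t^2}{2M/q^2 + 2t/3} \right)\ ,\]
which tends to 0 for $t = 3 \sqrt{M} (\ln q) / q$. So $\eta \| Y \| \leq 1/2$ with probability $1 - o(1)$. In that case $\Phi$ is a channel, and every frame, complete or not, has between $1/2$ and $3/2$ times its probability under the uniform distribution. For the $i$th frame of $S$ this ratio is $1 + \eta y_i$, where
\[y_i = \sum_{l = 1}^M \left( \langle \psi_i, \psi_l \rangle^2 - 1/q \right) \left( \langle \phi_i, \phi_l \rangle^2 - 1/q \right)\ .\]

The term with $l = i$ is $(1 - 1/q)^2$. Each other term has mean zero given either of its two frames, so terms for different pairs $\{i, l\}$ are uncorrelated. By 4-wise independence, each has variance at most $4/q^4$. Therefore $\sum_i y_i$ has mean $M (1 - 1/q)^2$ and variance at most $8 M^2 / q^4$, and
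\[\eta\, \E \sum_i y_i^2 \leq \eta M (1 + 4M/q^4) \leq 5M / \ln^2 q\ .\]
By Chebyshev's and Markov's inequalities, $\sum_i y_i \geq M/2$ and $\eta \sum_i y_i^2 \leq M/4$ with probability $1 - o(1)$. Since $\ln (1 + x) \geq x - x^2$ for $|x| \leq 1/2$, we then have $\sum_i \ln (1 + \eta y_i) \geq \eta M / 4$. Allowing one bit for an incomplete frame, $m H^{(k)}(S) \leq m - \eta M / 4 + 1$. Finally, $K(S) \geq m - \log k$ with probability $1 - o(1)$, and $\eta M \in \Omega(\min (k \sqrt{m}, k^4) / \log^{10} k)$.
\qed
\end{pf}

\section{Future work}
\label{future_work}

Theorems~\ref{comp_strings} and~\ref{incomp_strings} locate the threshold for strings, but we have not determined the size of the error beyond it. For binary strings with $k^2 \leq m \leq k^6$, it lies between $k m^{1/2}$ and $\min ((km)^{2/3}, k^4)$, up to logarithmic factors. We suspect the lower bound is right. Our proof draws new Kraus operators for every layer of a block. Reusing them would save space, but then the errors in normalization can accumulate from layer to layer.

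For strings we have treated only the coefficient $c = 1$. Theorem~\ref{comp_strings} shows the threshold is at most about $nk^2$ for every $c$, and we do not know how far it falls when $c > 1$.

Finally, the code of Theorem~\ref{comp_states} is defined by linear algebra in exponentially many dimensions. It would be interesting to know how much longer the output must be before a polynomial-time quantum algorithm can achieve the same bound.

\end{document}
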